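# The Limits of Adaptive Exploration and Step Sizes for Estimating Action Gaps with Asynchronous Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. [2025] design exploration for Q-learning by minimizing an inverse signal-to-noise ratio of the estimated action gaps. We determine how small this index can be when actions and step sizes may depend arbitrarily on the past. We fix a communicating finite MDP with bounded noisy rewards, whose strictly optimal policy has a single recurrent class of at least two states. Errors are measured at the worst time in $[t,2t]$ as $t\to\infty$, and we track their dependence on $H=1/(1-\gamma)$. The stationary designs of Shi et al. have index $\Omega(H)$. Among all rules with value error of the optimal order $H/\sqrt t$, the best index is $\Theta(H^{2/3})$. If every state also has an action that stays in place, we obtain the full trade-off: for $v$ between a constant and $H$, the best index at value error $vH/\sqrt t$ is $\Theta(\min\{H^{2/3},H^2/v^2\})$. The lower bounds for adaptive rules hold for almost every small shift of the mean rewards.

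## 1 Introduction

An agent running Q-learning controls which action it tries next and how much weight it gives the resulting sample. When samples are expensive, both choices are worth optimizing. Since the greedy policy depends only on differences between Q-values, it is natural to optimize them for the accuracy of those differences.

Shi et al. [2025] pursue this idea through the **inverse signal-to-noise ratio (ISNR)** of the action gaps, a surrogate for the probability of correct selection (PCS). They express it through a Lyapunov equation and minimize a regularized version over stationary exploration policies. We ask how much more could be gained by any method that keeps the Q-learning update.

For a fixed MDP satisfying the assumptions of Appendix C, the answer is as follows. Constants depend on the MDP but not on $H$, and Section 2 defines the criteria.

| Method | Value error | Index |
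|---|---|---|
| Any stationary design | $O(t^{-1/2})$, any constant | $\Omega(H)$ |
| Best adaptive rule | $O(H/\sqrt t)$ | $\Theta(H^{2/3})$ |
| Best adaptive rule, if every state has a wait action | $vH/\sqrt t$, with $C\le v\le H$ | $\Theta(\min\{H^{2/3},H^2/v^2\})$ |
| Model-based estimate | $O(H/\sqrt t)$ | $O(1)$ |

Feedback therefore beats every stationary design by a factor of order at least $H^{1/3}$, yet remains far from model-based estimation. With wait actions, sacrificing value accuracy gains only a constant factor until the value error is about $H^{2/3}$ times its optimum.

Earlier lower bounds for Q-learning mostly restrict the step sizes. The closest work, Devraj and Meyn [2022], identifies the constant vector as the slow direction and shows how the covariance grows with $H$ for step sizes $g/n$. Li et al. [2024] treat constant and rescaled linear schedules. Peng [2026] allows all predictable step sizes, with a bound that comes from unvisited pairs under a fixed behavior policy. For stochastic gradient descent, Ge et al. [2019] prove a condition-number loss for every prescribed schedule, and Ou et al. [2026] use rare large shocks to limit almost-sure rates under predictable steps. Our bound allows adaptive exploration and step sizes together, uses bounded noise, and separates Q-learning from model-based estimation. We know of no earlier result of this kind.

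The lower bound rests on a speed limit: a table whose gaps stay accurate cannot change its level quickly. We prove it with a potential that is concave in each entry separately, in the spirit of Burkholder [1991]. We combine this with Le Cam's two-point method, in the almost-everywhere form familiar from superefficiency [Bahadur, 1964]. The matching rule treats step sizes as feedback controls [Li et al., 2017] and rectifies noise as a feedback ratchet does [Cao et al., 2009].

## 2 Methodology

Fix a finite MDP with $S$ states, $A\ge2$ actions, transition kernel $P$, and mean rewards $R$. The discount factor $\gamma$ ranges over $[\gamma_0,1)$. At time $t$, Q-learning changes only the visited entry:

$$Q_{t+1}(s_t,a_t)=Q_t(s_t,a_t)+\beta_t\delta_t,\qquad \delta_t=r_t+\gamma\max_aQ_t(s_{t+1},a)-Q_t(s_t,a_t).$$

A *rule* chooses $Q_0$. It then chooses $a_t$ and $\beta_t\in[0,1]$ as possibly randomized functions of the history, before seeing $(r_t,s_{t+1})$. This class contains the Q-OCBA and deep Q-OCBA algorithms of Shi et al. [2025]. A *wait action* at $s$ is an action $a$ with $P_{s,a}(s)=1$.

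Write $\varepsilon_t=Q_t-Q^*$ and $\Delta(s,a)=Q^*(s,a^*(s))-Q^*(s,a)$. Let $\|\cdot\|$ be the maximum norm, and let $\operatorname{sp}(x)=\max x-\min x$. Let $P^*$ be the transition matrix on state-action pairs when the next action is optimal, and put $M=I-\gamma P^*$. Let $\Gamma$ be the diagonal matrix of the variances of $r_t+\gamma V^*(s_{t+1})$ given $(s_t,a_t)$. Constants $c,C>0$ depend only on the fixed MDP and may change between lines. They do not depend on $\gamma$ or on the rule.

A stationary design has visit frequencies $\Lambda=\operatorname{diag}(\lambda)$ and step sizes asymptotic to $k/(t\,w^*(s,a))$. Put $G=\operatorname{diag}(k\lambda/w^*)$. The Lyapunov equation of Shi et al. for the limiting covariance of $\sqrt t\,\varepsilon_t$ is

$$(GM-\tfrac12I)\Sigma+\Sigma(GM-\tfrac12I)^\top=G^2\Lambda^{-1}\Gamma.\tag{1}$$

Their unregularized index is $\mathrm{ISNR}=\max_{s,\,a\ne a^*(s)}\tilde\sigma^2(s,a)/\Delta(s,a)^2$, where $\tilde\sigma^2(s,a)$ is the variance of the gap under $\Sigma$. Their more slowly decaying step sizes do not reach the $t^{-1/2}$ scale.

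**Proposition 1 (Stationary designs).** *Under Assumptions 1–3, every design for which $\frac12I-GM$ is Hurwitz has $\mathrm{ISNR}\ge cH$.*

A general rule need not satisfy a central limit theorem, so we extend the index. For a process $X$, define

$$[X]^2=\sup_{K>0}\ \limsup_{t\to\infty}\ \mathbb E\Big[\min\Big\{K,\ t\max_{t\le u\le2t}X_u^2\Big\}\Big].\tag{2}$$

The truncation discards events of vanishing probability, as the variance of a limit law does. Set

$$Z_t=\max_{s,\,a\ne a^*(s)}\frac{|\varepsilon_t(s,a^*(s))-\varepsilon_t(s,a)|}{\Delta(s,a)},\qquad \text{W-ISNR}=[Z]^2,\qquad \mathrm{VE}=\frac{[\,\|\varepsilon\|\,]}{H}.$$

All selections are correct when $Z_t<1$. The windowed index W-ISNR is at least ISNR whenever the central limit theorem holds.

The benchmark is the optimal Q-function $\hat Q_t$ of the empirical MDP under uniformly random actions. Under our assumptions, Theorem 1 of Zhu et al. [2023] gives

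$$\sqrt t\,M(\hat Q_t-Q^*)\Rightarrow N(0,\Lambda^{-1}\Gamma).\tag{3}$$

By Lemma 1, this estimate has bounded VE and W-ISNR when it is refreshed at powers of two.

A lower bound must exclude a rule that simply starts at $Q^*$. Let $2\sigma^2$ be the smallest reward variance. For $|\vartheta|\le\sigma^2$, obtain the MDP $\mathcal M_\vartheta$ by multiplying each reward law by the density

$$1+\vartheta\,\frac{r-R(s,a)}{\operatorname{Var}(r\mid s,a)}.$$

This raises every mean reward by $\vartheta$ and every Q-value by $\vartheta H$. The gaps are unchanged. The rule may know everything except $\vartheta$.

**Theorem 1 (Lower bound).** *Suppose Assumptions 1–3 hold. Fix $\gamma\in[\gamma_0,1)$, a rule, and $v\ge1$. For Lebesgue-almost every $\vartheta$ at which $\mathrm{VE}\le v$:*

1. $\text{W-ISNR}\ge e^{-Cv^2}H^{2/3}$;
2. *if every state has a wait action, then* $\text{W-ISNR}\ge c\min\{H^{2/3},H^2/v^2\}$.

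The exponent has a simple explanation. While the gaps are accurate to within $\eta$, noise can be used to shift the table by only about $\eta^3$ per step. At time $t$, the correct level is still uncertain by $H/\sqrt t$. Making that correction in $O(t)$ steps requires $t\eta^3\gtrsim H/\sqrt t$, that is, $t\eta^2\gtrsim H^{2/3}$.

The window in (2) is necessary, because a rule could otherwise hide its corrections in short bursts at random times.

**Proposition 2 (Single times).** *Suppose Assumptions 1–3 hold. If $\max_{t\le u\le2t}X_u^2$ is replaced by $X_t^2$ in (2), some randomized rule makes both criteria at most $C$ on every $\mathcal M_\vartheta$.*

## 3 Steered Q-Learning Policy

To attain the lower bound, we use step sizes to move the table toward a target, one entry at a time. We place a barrier just behind the entry and make the step size proportional to the distance from that barrier. The entry cannot cross the barrier, and the Bellman drift pushes it away. Noise then carries it a distance $\eta$ forward in $O(\eta^{-2})$ expected steps, which achieves speed $\eta^3$.

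The target is $\hat Q_t+bH\mathbf 1/\sqrt t$. When $b$ is large, the table is deliberately too high, so every entry has a downward drift of order $b/\sqrt t$. This speeds up the moves at the cost of value accuracy. Algorithm 1 gives the details. Its only information about the MDP is $\gamma$ and the constant $L$ of Lemma 1.

**Theorem 2 (Attainability).** *Suppose Assumptions 1–3 hold. For every $\gamma\in[\gamma_0,1)$ and every $\mathcal M_\vartheta$, Algorithm 1 satisfies:*

1. $\mathrm{VE}\le C$ *and* $\text{W-ISNR}\le CH^{2/3}$, *if* $b=0$;
2. $\mathrm{VE}\le Cb$ *and* $\text{W-ISNR}\le CH^2/b^2$, *if* $1\le b\le H$.

Taking the better of $b=0$ and $b=v/C$ matches Theorem 1 and gives the two middle rows of the table.

The results have three limitations. They concern the signal-to-noise index and do not bound the PCS itself. Without wait actions, we do not determine the dependence on a growing $v$. Finally, Algorithm 1 uses a model estimate, as Q-OCBA does. Its purpose is to show that the lower bound is sharp, since in practice one could report that estimate directly.

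## A Example Details

Take two states and two actions. *Switch* moves to the other state and pays a Bernoulli$(2/3)$ reward. *Wait* stays in place and pays a Bernoulli$(1/3)$ reward. For every $\gamma$, switching is optimal and both gaps equal $1/3$. Assumptions 1–3 hold, and $\mathcal M_\vartheta$ adds $\vartheta$ to both Bernoulli parameters. The full trade-off therefore already appears in a table with four entries.

## B Algorithms

A *move* of entry $i$ toward a goal $q$ has a width $w$ and a force $F\ge w$. Let $q_0$ be the initial value of the entry, and put

$$\kappa=\operatorname{sign}(q-q_0),\qquad y=w+\kappa\,(Q(i)-q_0),\qquad \nu=\frac{F}{8L^3}.$$

The move uses step size $\min\{1,\nu y_+\}$ at visits to $i$, and zero elsewhere. It ends when $Q(i)$ reaches or passes $q$.

**Algorithm 1: Steered Q-Learning Policy**

*Input:* $\gamma$, $L$, and $b\in\{0\}\cup[1,H]$.

*Initialize:* $Q_0=0$ and $\theta=256L$. Set $\omega=H^{1/3}$ if $b=0$, and $\omega=H/b$ otherwise. Actions are always uniformly random. Step sizes are zero unless specified.

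In each epoch $[t,2t)$, for $t=2,4,8,\dots$:

1. Set the target $U_t=\hat Q_t+bH\mathbf1/\sqrt t$ and the tolerance $\tau=t^{-0.55}$.
2. Unless the previous epoch succeeded, use step size $t^{-0.8}$ for $t/2$ steps.
3. For $j=0,1,\dots$, as long as $w_j:=\theta^j\omega/\sqrt t\le t^{-0.3}$, make *attempt* $j$:
   - Cut the segment from the current table to $U_t$ into the fewest equal pieces of length at most $w_j/(64L)$.
   - Take the cut points in order, ending with $U_t$. For each, move in turn every entry that is farther than $\tau$ from its value at that point. Use width $w_j$ and force $F_j=\max\{w_j,b/\sqrt t\}$.
   - Abort the attempt if it is unfinished after $\lfloor t/2^{j+2}\rfloor$ steps.
   - If now $\|Q-U_t\|\le\tau$, the epoch *succeeds*. Freeze the table until time $2t$.

The attempts use at most $t/2$ steps in total. All entries remain in $[0,H]$.

## C Assumptions

**Assumption 1.** *Given $(s_t,a_t)$, the reward lies in $[0,1]$, has positive variance, and is independent of $s_{t+1}$.*

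**Assumption 2.** *The chain generated by uniformly random actions is irreducible.*

**Assumption 3.** *There are $\gamma_0<1$, $\Delta_0>0$, and a policy $a^*$ such that $\Delta(s,a)\ge\Delta_0$ for all $\gamma\in[\gamma_0,1)$ and $a\ne a^*(s)$. The state chain under $a^*$ has exactly one recurrent class, and this class has at least two states.*

## D Lemmas, Propositions, and Proofs

Let $\mathcal F_t$ be the history up to and including $i_t=(s_t,a_t)$ and $\beta_t$. Put $\mu_t=\mathbb E[\delta_t\mid\mathcal F_t]$. Limits in $t$ are taken with all other parameters fixed.

**Lemma 1 (Uniform bounds).** *There is $L\ge1$, independent of $\gamma$ and $\vartheta$, for which the following hold.*

1. *$\Delta(s,a)\le L$, $\Gamma_{ii}\le L^2$, and $1/L\le M_{ii}\le1$. If $\|\varepsilon_t\|\le1$, then $|\delta_t|\le L$.*
2. *For every vector $x$, $\|x\|\le H\|Mx\|$ and $\operatorname{sp}(x)\le L\|Mx\|$.*
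3. *$\gamma\min\varepsilon_t\le\mu_t+\varepsilon_t(i_t)\le\gamma\max\varepsilon_t$. For a wait action, the minimum and maximum may be restricted to state $s_t$. If $\|\varepsilon_t\|<\Delta_0/2$, then $\mu_t=-(M\varepsilon_t)(i_t)$.*
4. *All reward variances are at least $\sigma^2$, so $\mathbb E[\delta_t^2\mid\mathcal F_t]\ge\sigma^2$. For $B\in\mathcal F_t$,*

$$\mathbb P_{\vartheta'}(B)\ge\mathbb P_\vartheta(B)^2\exp\{-t(\vartheta-\vartheta')^2/\sigma^2\}.$$

*Proof.* (1) Let $T$ be the time to reach $s'$ from $s$ under uniform actions. Since $0\le V^*\le H$,

$$V^*(s)\ge\mathbb E[\gamma^T]V^*(s')\ge V^*(s')-\mathbb ET.$$

Thus $\operatorname{sp}(V^*)\le C$. The gaps and $|r_t+\gamma V^*(s_{t+1})-Q^*(i_t)|$ are at most $1+\operatorname{sp}(V^*)$. Replacing $Q^*$ by $Q_t$ changes the latter by at most $2\|\varepsilon_t\|$. No state is absorbing under $a^*$, so $P^*_{ii}<1$ for every $i$.

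(2) The matrix $M^{-1}$ is nonnegative with row sums $H$. Iterate $x=Mx+\gamma P^*x$ until the hitting time $T$ of a fixed recurrent pair $i_0$. This gives

$$|x(i)-x(i_0)|\le\mathbb E_iT\,(\|Mx\|+\|x\|/H)\le2\,\mathbb E_iT\,\|Mx\|.$$

(3) The difference $\max_aQ_t(s',a)-V^*(s')$ lies between $\min_a\varepsilon_t(s',a)$ and $\max_a\varepsilon_t(s',a)$. It equals $\varepsilon_t(s',a^*(s'))$ when $\|\varepsilon_t\|<\Delta_0/2$.

(4) The tilting densities are at least $1/2$, so each variance shrinks by at most half. For the same reason, each factor of the likelihood ratio $d\mathbb P_\vartheta/d\mathbb P_{\vartheta'}$ has conditional second moment at most $1+(\vartheta-\vartheta')^2/\sigma^2$. Apply Cauchy–Schwarz. □

*Proof of Proposition 1.* The solution of (1) is

$$\Sigma=\int_0^\infty e^{u}\,e^{-GMu}\,G^2\Lambda^{-1}\Gamma\,e^{-M^\top Gu}\,du.$$

The matrix $e^{-GMu}$ is the transition function of a chain whose clock at $i$ has rate $G_{ii}$. At each ring, the chain is killed with probability $1/H$ and otherwise moves by $P^*$. If every optimal pair had $G_{ii}\le H/2$, survival from such a pair would have probability at least $e^{-u/2}$. This contradicts the Hurwitz property.

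Take an optimal pair with gain above $H/2$ and a suboptimal pair at the same state. Label them $i,j$ so that $g:=G_{ii}\ge G_{jj}$. For $u\le1/(4g)$, we have $(e^{-GMu})_{ii}\ge3/4$ and $(e^{-GMu})_{ji}\le1/4$. The noise at $i$ alone therefore contributes at least $g^2\sigma^2\cdot\frac14\cdot\frac1{4g}\ge\sigma^2H/32$ to the variance of this gap. Divide by $\Delta^2\le L^2$. □

Call a table *$\eta$-balanced* if $\|\varepsilon\|\le1$ and $|\varepsilon(s,a)-\varepsilon(s,a')|\le\eta$ for all $s,a,a'$.

**Lemma 2 (Speed limit).** *Fix a rule, integers $t,n\ge1$, and numbers $\eta>0$ and $0<h\le m$. Let $B$ be the event that $Q_t,\dots,Q_{t+n}$ are all $\eta$-balanced, and put*

$$\pi=C\exp\Big\{Cn\Big(\eta^2+\frac{m^2}{H^2}\Big)-\frac{h}{C\eta}\Big\}.$$

1. *If $\max\varepsilon_t\le-m$, then $\mathbb P(B,\ \max\varepsilon_{t+n}\ge-m+h\mid\mathcal F_t)\le\pi$.*
2. *Suppose every state has a wait action. If $\max\varepsilon_t\ge m$, then $\mathbb P(B,\ \max\varepsilon_{t+n}\le m-h\mid\mathcal F_t)\le\pi$.*

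*Both statements also hold with $-\varepsilon$ in place of $\varepsilon$.*

*Proof.* Let $\ell=K\eta$, where $K\ge16$ is a large constant. Let $\kappa=1$ in part 1 and $\kappa=-1$ in part 2, and put $x=\varepsilon+\kappa m\mathbf1$. Choose two actions $a_1,a_2$ at each state, with $a_2$ a wait action in part 2. Define

$$d_s=\frac{x(s,a_1)-x(s,a_2)}{\ell},\qquad f_s=\exp\Big\{\frac{\kappa\,x(s,a_2)}{\ell}+\frac{d_s}2-4d_s^2\Big\}.$$

The potential is $\Psi=1+\sum_sf_s$ in part 1 and $\Psi=1+\min_sf_s$ in part 2. For a balanced table, $|d_s|\le1/16$ and

$$|\log f_s-\kappa\,x(s,a)/\ell|\le1\quad\text{for all }s,a.\tag{4}$$

Stop the process when $\max\varepsilon$ first reaches or passes the level in the statement. We claim that, from a balanced table before this time, one update satisfies

$$\mathbb E\big[\Psi'\,\mathbf 1\{\text{new table balanced}\}\big]\le\big(1+C(\eta^2+m^2/H^2)\big)\Psi.\tag{5}$$

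Only updates at $i=(s,a_1)$ or $i=(s,a_2)$ affect $\Psi$. With $u=\beta\delta/\ell$, such an update multiplies $f_s$ by $\exp(\alpha u-4u^2)$. Here $\alpha=\frac12-8d_s$ for $a_1$, and $\alpha=\kappa-\frac12+8d_s$ for $a_2$. Thus $|\alpha|\le2$, and $\alpha\ge0$ except at $a_2$ in part 2.

*Large steps.* Suppose $\beta\ge4\eta/\sigma$. Staying balanced requires $|\beta\delta|\le2\eta$, and hence $|\delta|\le\sigma/2$. Given the next state, this confines the reward to an interval of radius $\sigma/2$. If $r_0$ is the point of $[0,1]$ nearest its center, then

$$\sigma^2\le\mathbb E(r-r_0)^2\le\sigma^2/4+\mathbb P(r\text{ is outside the interval}).$$

So the table stays balanced with probability at most $1-3\sigma^2/4$. When it does, $\Psi'\le e^{4/K}\Psi$. This gives (5) for large $K$.

*Small steps.* Suppose $\beta<4\eta/\sigma$, so that $|u|\le4L/(\sigma K)$. Since $\alpha^2/2-4\le-2$, Taylor's theorem gives $\exp(\alpha u-4u^2)\le1+\alpha u-u^2$ for large $K$. Consequently,

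$$\mathbb Ef_s'-f_s\le f_s\Big(\frac{\alpha\mu\beta}{\ell}-\frac{\sigma^2\beta^2}{\ell^2}\Big)\le\frac{f_s\,(\alpha\mu)_+^2}{4\sigma^2}.\tag{6}$$

The last bound does not involve the step size.

In part 1, put $\bar x=\max\{0,\max x\}$ and $g=\bar x-x(i)\ge0$. Lemma 1(3) gives $\mu\le g+m/H$. By (4), $\Psi\ge e^{\bar x/\ell-1}$, so $f_s\le e^{2-g/\ell}\Psi$. Since $g^2e^{-g/\ell}\le\ell^2$, (6) implies (5).

In part 2, $\Psi$ cannot increase unless $s$ minimizes $f_s$. If it does, (4) gives $\varepsilon(i)\ge\max\varepsilon-2\ell\ge-2\ell$, because $\max\varepsilon>m-h\ge0$ before stopping. Hence $|\varepsilon(i)|\le m+x(i)_++2\ell$. By Lemma 1(3),

$$\mu\le2\ell+|\varepsilon(i)|/H\ \text{ at }a_1,\qquad|\mu|\le\eta+|\varepsilon(i)|/H\ \text{ at }a_2.$$

In both cases, $(\alpha\mu)_+\le C(\ell+m/H+x(i)_+)$. We also have $f_s\le\Psi$, and $f_s\,x(i)_+^2\le C\ell^2$ by (4). Since $\Psi'\le1+f_s'$ and $\Psi\ge1$, (6) again implies (5).

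Set $\Psi$ to zero from the first unbalanced table onward. By (5), the stopped process $\Psi_{t+k}\exp\{-Ck(\eta^2+m^2/H^2)\}$ is a nonnegative supermartingale. By (4), it starts at most at $1+eS$, and $\Psi\ge e^{h/\ell-1}$ at a balanced crossing. Optional stopping gives the bound. Every estimate used on $\mu$ and $\delta$ is invariant under changing the signs of $\varepsilon$ and $\delta$, which proves the final assertion. □

*Proof of Theorem 1.* Fix $z>0$. Suppose that $\mathrm{VE}\le v$ and $[Z]\le z$ on a set of shifts of positive measure. It suffices to prove the stated bounds for $z^2$.

For each such shift and each $y\ge1$, Chebyshev's inequality gives, for all large $t$,

$$\mathbb P_\vartheta\Big(\max_{t\le u\le2t}\|\varepsilon_u\|>\frac{yvH}{\sqrt t}\Big)\le\frac2{y^2},\qquad\mathbb P_\vartheta\Big(\max_{t\le u\le2t}Z_u>\frac{yz}{\sqrt t}\Big)\le\frac2{y^2}.\tag{7}$$

We use finitely many values of $y$, none depending on $t$. Hence there are $t_*$ and a set $\Theta$ of positive measure on which (7) holds for these values and all $t\ge t_*$. By Steinhaus's theorem, $\Theta-\Theta$ contains a neighborhood of zero. Take $t$ large. Outside the two events in (7), all tables in the window are $(2Lyz/\sqrt t)$-balanced.

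*Part 1.* Choose $\vartheta$ and $\vartheta'=\vartheta+3v/\sqrt t$ in $\Theta$, and put $m=vH/\sqrt t$. Under $\vartheta$, we have $\|\varepsilon_t\|\le2m$ with probability at least $1/2$. The Q-values of $\mathcal M_{\vartheta'}$ are higher by $3m$, so Lemma 1(4) gives

$$\mathbb P_{\vartheta'}(\max\varepsilon_t\le-m)\ge p:=\tfrac14e^{-9v^2/\sigma^2}.$$

Choose an integer $4<J\le Cv^2$ with $8(J+1)\le p\,2^{J/2}$. Put $y=2^{J/4}$, $T=2^Jt$, and $\eta=2Lyz/\sqrt t$. Apply (7) at $t,2t,\dots,T$. With $\mathbb P_{\vartheta'}$-probability at least $p/2$, we have $\max\varepsilon_t\le-m$, all tables in $[t,T]$ are $\eta$-balanced, and $\|\varepsilon_T\|<m/2$. Lemma 2(1) with $h=m/2$ now forces

$$m\le C\eta\big(T\eta^2+Tm^2/H^2+\log(C/p)\big).$$

Multiplying by $\sqrt t$ gives $H\le e^{Cv^2}(z^3+z)$. Since $H\ge1$, the first claim follows.

*Part 2.* Choose $\vartheta$ and $\vartheta'=\vartheta+\sigma/\sqrt t$ in $\Theta$. Put $m=\sigma H/(2\sqrt t)$ and fix a pair $i$. If $\mathbb P_\vartheta(\varepsilon_t(i)\ge m)<1/5$, then Lemma 1(4) gives

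$$\mathbb P_{\vartheta'}(\varepsilon_t(i)\le-m)\ge(4/5)^2/e>1/5.$$

By the symmetry in Lemma 2, we may therefore work at a shift in $\Theta$ where $\max\varepsilon_t\ge m$ has probability at least $1/5$.

Let $J$ be the least integer with $2^{J/2}>80v/\sigma$. For $0\le j\le J$, put

$$t_j=2^jt,\qquad y_j=20(1+\min\{j,J-j\}),\qquad\eta_j=2Ly_jz/\sqrt{t_j},$$

$$h_j=C\eta_j\big(t_j\eta_j^2+t_jm^2/H^2+y_j\big).$$

The events in (7) for the pairs $(t_j,y_j)$ have total probability at most $\sum_j4/y_j^2<1/20$. Choose the constant in $h_j$ so that the bound of Lemma 2 on $[t_j,t_{j+1}]$ is at most $y_j^{-2}$.

Suppose $\sum_{j<J}h_j\le m/2$. Apply Lemma 2(2) successively at the levels $m-\sum_{l<j}h_l\in[m/2,m]$. With probability at least $1/5-1/20-1/20>0$, none of the events in (7) occurs and $\max\varepsilon_{t_J}\ge m/2$. But then $\|\varepsilon_{t_J}\|\le20vH/\sqrt{t_J}<m/2$, a contradiction.

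Thus $\sum_{j<J}h_j>m/2$, which yields

$$H\le C\sum_{j<J}\big(y_j^3z^32^{-j/2}+y_jz\,2^{j/2}+y_j^2z\,2^{-j/2}\big)\le C(z^3+zv).$$

Here we used $y_j\le20(1+J-j)$ in the middle term and $y_j\le20(1+j)$ in the others. Hence $z\ge c\min\{H^{1/3},H/v\}$. □

**Lemma 3 (Steering).** *There is a constant $w_*>0$ with the following property. Consider a move with $|q-q_0|\le w\le F\le w_*$, started when $\|\varepsilon\|\le w_*$.*

1. *The entry stays within $2w$ of $q_0$ and overshoots $q$ by at most $Fw$.*
2. *The conditional expected duration is at most $C/F^2$, provided that initially*

$$\bar\mu:=-\kappa\,(M\varepsilon)(i)\ge\frac{F-2w}{4L}.\tag{8}$$

*Proof.* Take $3w_*<\min\{1,\Delta_0/2\}$, so that $\nu L\le1/2$. Each visit replaces $y$ by $y(1+\nu\kappa\delta)$, and $y<2w$ before the move ends. By induction, $|\delta|\le L$ and $0<y\le3w$. The overshoot is at most $2w\nu L\le Fw$.

The other entries are frozen, so the mean of $\kappa\delta$ is $\bar\mu+M_{ii}(w-y)$. By (8), this is at least $2L^2\nu$ when $y\le w/2$, and at least $-16L^3\nu$ when $y\le2w$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the mean increment of $\log y$ is at least $\nu^2$ in the first region and at least $-17L^3\nu^2$ throughout.

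Fix an integer $n$ with $(n-1)\sigma^2/4\ge17L^3$. Decrease $w_*$ so that $(1-\nu L)^{n-2}\ge1/2$. Taylor's theorem gives

$$\mathbb E(1+\nu\kappa\delta)^n-1\ge n\nu^2\big(-16L^3+(n-1)\sigma^2/4\big)\ge\nu^2.$$

Hence $\phi(y)=\log(y/w)+18L^3(2y/w)^n$ has mean increment at least $\nu^2$ at every visit. It starts nonnegative and never exceeds the constant $\phi(3w)$. Optional stopping at bounded times, followed by monotone convergence, bounds the expected number of visits by $C/\nu^2$. By Assumption 2, the conditional expected wait for each visit is at most $C$. □

**Lemma 4 (Recovery).** *When line 2 of Algorithm 1 is run, it ends with $\|\varepsilon\|\le t^{-1/3}$ with probability tending to one, uniformly over its initial state and table.*

*Proof.* Put $\beta=t^{-0.8}$. Start a vector $W$ at zero, and replace $W(i)$ by $(1-\beta)W(i)+\beta(\delta-\mu)$ at each visit to $i$. After any fixed number of visits, $W(i)$ is a weighted sum of martingale differences bounded by $H$. The weights are deterministic and their squares sum to at most $\beta$. By Azuma's inequality and a union bound, $\|W\|\le\bar W:=t^{-0.35}$ throughout, with probability tending to one.

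Split the run into blocks of $\lceil t^{0.95}\rceil$ steps. By Markov's inequality, every full block visits each pair at least $1/\beta$ times, except with total probability $O(t^{-0.1})$.

On these events, put $x(i)=(|\varepsilon(i)-W(i)|-\gamma H\bar W)_+$. By Lemma 1(3), a visit to $i$ gives $x'(i)\le(1-\beta)x(i)+\beta\gamma\|x\|$. Thus $\|x\|$ never increases, and each block multiplies it by at most $\gamma+(1-\gamma)/e<1$. At the end, $\|\varepsilon\|\le H\bar W+o(1/t)\le t^{-1/3}$. □

*Proof of Theorem 2.* Consider the epoch starting at $t$. Let $Y$ be the table at the start of line 3, and let $\mathcal I$ be the segment from $Y$ to $U_t$. Define

$$\mathcal E=1+\max\big\{\|\sqrt t\,M(Y-Q^*)-\sqrt2\,b\mathbf1\|,\ \|\sqrt t\,M(U_t-Q^*)-b\mathbf1\|\big\}.$$

Put $\xi_t=\sqrt t\,\|M(\hat Q_t-Q^*)\|$. Since $M\mathbf1=\mathbf1/H$, success in the previous epoch implies, for large $t$,

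$$\mathcal E\le2+\xi_t+\sqrt2\,\xi_{t/2}.\tag{9}$$

Otherwise Lemma 4 applies. Together with (3), this gives $\mathbb P(\mathcal E\le t^{0.18})\to1$. In Steps 1–3, we take $t$ large and condition on a history up to line 3 for which $\mathcal E\le t^{0.18}$.

*Step 1: the table stays near $\mathcal I$.* We have $F_jw_j\le\tau\le w_j/(64L)$. Every table within $4t^{-0.3}$ of $\mathcal I$ has $\|\varepsilon\|\le w_*$. We can therefore apply Lemma 3(1) inductively.

Each move of attempt $j$ starts with the table within $w_j/(32L)$ of the current cut point. The whole attempt stays within $3w_j$ of its own segment. Distance to $\mathcal I$ is convex and vanishes at $U_t$. Hence, through attempt $j$, the table stays within $3(w_0+\dots+w_j)\le4w_j$ of $\mathcal I$. At the start of each move, its distance from $\mathcal I$ is at most

$$4w_j/\theta+w_j/(32L)\le w_j/(16L).$$

Since $\|M\|\le2$, every entry then satisfies

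$$\frac{b-\mathcal E}{\sqrt t}-\frac{w_j}{8L}\le(M\varepsilon)(i)\le\frac{\sqrt2\,b+\mathcal E}{\sqrt t}+\frac{w_j}{8L}.\tag{10}$$

*Step 2: if $\sqrt t\,w_j\ge72L\mathcal E$, every move of attempt $j$ satisfies (8).* If $b\le5\mathcal E$, then $F_j=w_j$, and (10) gives $|\bar\mu|\le w_j/(4L)$.

If $b>5\mathcal E$, then $M(Y-U_t)\ge0$, so $Y\ge U_t$. By induction, all moves go downward and $Q\ge U_t-\tau\mathbf1$ throughout. Indeed, an entry that starts an attempt at or above its target has nonincreasing goals, and never falls more than $\tau$ below the current goal. An entry that starts at most $\tau$ below its target is not moved. Thus $\kappa=-1$, and (10) gives

$$\bar\mu\ge\frac{4b}{5\sqrt t}-\frac{w_j}{8L}\ge\frac{F_j-2w_j}{4L}.$$

*Step 3: few attempts are needed.* Put $\omega_j=\theta^j\omega$. The segment of attempt $j$ has length at most $H(b+2\mathcal E)/\sqrt t+w_j$. Under the condition of Step 2, Lemma 3 bounds the conditional expected time to complete the attempt by

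$$Ct\,\frac{1+H(b+\mathcal E)/\omega_j}{\max\{\omega_j,b\}^2}.\tag{11}$$

Call $j$ *regular* if $\theta^j\ge K\mathcal E$, where $K\ge72L$ is a large constant. Since $\omega\ge1$, Step 2 applies to regular $j$. If $b=0$, then $H=\omega^3$, and the fraction in (11) is at most $2\theta^{-2j}$. If $b>0$, then $H=b\omega$, and it is at most $\omega_j^{-2}+\theta^{-j}+\omega_j^{-1}\le3\theta^{-j}$.

By Markov's inequality, a regular attempt is aborted with conditional probability at most $C(2/\theta)^j$. This is at most $\theta^{-3}$ when $K$ is large. An attempt that is not aborted makes the epoch succeed.

Attempts are permitted while $\theta^j\omega\le t^{0.2}$, so the number of permitted regular indices tends to infinity. The epoch therefore succeeds with probability tending to one. Let $j_0$ be the first regular index and $N$ the last index used. Then $\theta^{j_0}\le\theta K\mathcal E$ and $\mathbb P(N\ge j_0+k)\le\theta^{-3k}$. Consequently,

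$$\mathbb E[\theta^{2N}\mid\text{history up to line 3}]\le C\mathcal E^2.\tag{12}$$

*Step 4: the two criteria.* With probability tending to one, the previous epoch succeeded and $\mathcal E\le t^{0.18}$. Then line 2 is skipped and (9) holds. Constant vectors have zero span, so Step 1 and Lemma 1(2) give, for all $t\le u\le2t$,

$$\sqrt t\operatorname{sp}(\varepsilon_u)\le L\mathcal E+8\theta^N\omega,\qquad\sqrt t\,\|\varepsilon_u\|\le H(2b+\mathcal E)+4\theta^N\omega.$$

By (3) and Lemma 1(1), the limit law of $\xi_t$ has second moment at most $C$. Combine (9) and (12), using conditional Jensen's inequality for the truncation in (2). Events of vanishing probability do not affect (2), and every window is covered by two consecutive epochs. Since $Z_u\le\operatorname{sp}(\varepsilon_u)/\Delta_0$ and $1\le\omega\le H$, we obtain $[Z]\le C\omega$ and $\mathrm{VE}\le C(1+b)$. □

*Proof of Proposition 2.* Run Algorithm 1 with $b=0$, but use $\omega=t^{0.01}$ in the epoch starting at $t$. When line 2 is skipped, start line 3 at an independent uniform time in the first half of the epoch.

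For large $t$, we have $\omega^3\ge H$, and $t^{0.18}\omega=o(t^{0.2})$. Steps 1–3 above therefore still apply. Epochs succeed with probability tending to one, and $\mathcal E$ is bounded in probability by (9).

With probability tending to one, attempt 0 thus meets the condition of Step 2. By (11), its duration divided by $t$ tends to zero in probability. Its starting time is uniform, so it covers any given time $u$ in the epoch with probability tending to zero, uniformly in $u$. Apart from events of vanishing probability, $Q_u$ is therefore within $o(t^{-1/2})$ of either $\hat Q_{t/2}$ or $\hat Q_t$. The claim follows from (3) and Lemma 1. □
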